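# Smoothness of Consistent Approximations in Composite Optimization

Claude

*Autonomous unpublished manuscript*

**Abstract.** Algorithms for minimizing a convex function composed with a Lipschitz mapping often replace both by smooth approximations. We ask how smooth these can be when the graph of the optimality condition may move by at most $\delta$. For the convex function, the best Lipschitz constant of the $k$th derivative has worst-case order $\delta^{-k}$ in one variable and $\delta^{-(3k-1)/2}$ in two or more. For the mapping, a single finite set of polynomial mappings serves all normalized problems at a given accuracy, so a uniform rate exists. With one decision variable, the required Lipschitz constant of the Jacobian has order $1/\delta$. With two decision variables and 64 component functions, it grows faster than every computable function of $1/\delta$, even for one fixed continuously differentiable mapping. So do the required degree of a polynomial approximation and the required size of a ReLU network.

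## 1 Introduction

A smooth surrogate for an optimization problem has two tasks. Its stationary points should say something about those of the actual problem, and its derivatives should vary slowly enough for an algorithm to exploit them. This paper studies the trade-off between the two for the problem

$$\operatorname*{minimize}_{x\in\mathbb R^n}\ h\big(F(x)\big),$$

where $h$ is convex and $F=(f_1,\dots,f_m)$ is Lipschitz continuous.

Royset [22] writes the optimality condition as a generalized equation $0\in S(x,y,z)$. He calls approximations *consistent* when their objective functions epi-converge and their mappings $S^\nu$ converge graphically to $S$. He also shows that the truncated excess of $\operatorname{gph}S^\nu$ over $\operatorname{gph}S$ controls the error in near-solutions. The algorithm in [22, Sec. 4] needs a smooth approximation of $F$, and the Lipschitz constant of the Jacobian enters the complexity of such methods [8]. This suggests a question: **how smooth can an approximating problem be if the excess is at most $\delta$?**

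The estimates in [22, Sec. 6] leave this open. Theorem 6.2 there compares subgradients of $f_i$ and of its approximation at the same point, so the bound does not vanish when a kink is smoothed. All examples in that section keep $F$ fixed. For $h$, the general estimate passes through the square-root inequality of Attouch and Wets [1]. It calls for a uniform error of order $\delta^2$, which at a kink forces a Lipschitz constant of order $\delta^{-2k}$ for the $k$th derivative.

We obtain three answers.

- For $h$, the exact order is $\delta^{-(3k-1)/2}$ whenever $m\ge2$ (Theorem 3.1). The case $k=1$ comes from the Moreau envelope and is not new.
- For $F$, there is a rate that holds uniformly over all normalized Lipschitz mappings, with no further regularity (Theorem 4.1).
- If $n\ge2$ and $m\ge64$, this rate is slower than every computable rate (Theorem 6.3).

Gradient consistency of smoothing is studied in [2, 3, 9] and more recently in [6, 16, 24]. Czarnecki and Rifford [5] smooth a scalar Lipschitz function so that the graphs of the gradients converge to the graph of the Clarke subdifferential. The first half of the proof of Theorem 4.1 is a vector-valued version of that fact. These works give no rate that is uniform over Lipschitz mappings. The existence of one parallels Sendov's universal estimate for approximating graphs of bounded functions [25].

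Quantitative results are available for other measures of error. For function values, see Lasry and Lions [15] and, for sublinear functions, [23]. Kornowski and Shamir [14] prove dimension-dependent oracle lower bounds for smoothing and for approaching near-stationary points. Deterministic smoothing for Goldstein stationarity is treated in [10, 13]. The Goldstein notion permits convex combinations of subgradients from different points, and mollification then achieves order $1/\delta$ in fixed dimension. The excess used here requires subgradients from a single nearby point. Our lower bounds hold in fixed dimension and do not restrict how the approximation is computed.

The passage from undecidability to noncomputable geometric bounds follows an idea of Nabutovsky [17]. The obstacle here is that the excess sees a Jacobian only through one multiplier at a time, and different multipliers may use different nearby points. The main construction (Theorem 5.1) overcomes this. It produces oscillations, in the manner of Nash [18], that no accurate approximation can average out. Its proof derives multiplicativity from a range condition, as in the Gleason–Kahane–Żelazko theorem [11].

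We do not claim that 64 is minimal. For $n\ge2$ and $m<64$, we prove that a uniform rate exists but do not determine it. The lower bounds concern the whole truncated graph and do not assert that finding one stationary point is hard.

Section 2 defines the error. Section 3 treats $h$, and Section 4 gives upper bounds for $F$. Section 5 contains the main construction, and Section 6 derives noncomputability.

**Terminology.** Vectors have the Euclidean norm, matrices have the spectral norm, and tuples have the maximum of the norms of their parts. Closed balls are written $\mathbb B(x,r)$. The truncated excess is

$$\operatorname{exs}_\rho(C;D)=\sup\{\operatorname{dist}(c,D)\mid c\in C\cap\mathbb B(0,\rho)\}.$$

We fix an integer $\rho\ge4$. The least Lipschitz constant of $\nabla^kg$ on $\mathbb B(0,\rho)$ is $\operatorname{lip}\nabla^kg$, taken as $\infty$ if $g$ is not $C^k$. *Mollification at radius $\tau$* is convolution with the rescaling to $\mathbb B(0,\tau)$ of a fixed even $C^\infty$ probability density supported in the unit ball.

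For locally Lipschitz $F$, let $DF(x)$ be the set of $m\times n$ matrices whose $i$th row lies in the Clarke subdifferential $\operatorname{con}\partial f_i(x)$ for every $i$. The mapping $DF$ is upper semicontinuous with nonempty compact convex values, and $DF(x)=\{\nabla F(x)\}$ if $F$ is $C^1$ [4].

## 2 Approximations and Their Errors

With no set constraint, the optimality condition of [22] is defined by

$$S_{h,F}(x,y,z)=\{F(x)-z\}\times\big(\partial h(z)-y\big)\times\{A^\top y\mid A\in DF(x)\}.$$

Its graph is closed. Let $\mathcal P$ be the class of pairs $(h,F)$ in which $h:\mathbb R^m\to\mathbb R$ is convex and 1-Lipschitz, every $f_i:\mathbb R^n\to\mathbb R$ is 1-Lipschitz, and $\|F(0)\|\le1$.

**2.1 Definition** ($\delta$-approximation). *Let $g:\mathbb R^m\to\mathbb R$ be convex and $G:\mathbb R^n\to\mathbb R^m$ be locally Lipschitz. The pair $(g,G)$ is a $\delta$-approximation of $(h,F)$ if $|g-h|\le\delta$ and $\|G-F\|\le\delta$ on the respective balls $\mathbb B(0,\rho)$, and*

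$$\operatorname{exs}_\rho(\operatorname{gph}S_{g,G};\operatorname{gph}S_{h,F})\le\delta.$$

*It is two-sided if the last inequality also holds with the graphs interchanged.*

As $\delta\to0$ and $\rho\to\infty$, such approximations are weakly consistent in the sense of [22, Def. 2.2], and two-sided ones are consistent. The quantities of interest are

$$H_k(\delta)=\sup_{(h,F)\in\mathcal P}\ \inf_{(g,G)}\operatorname{lip}\nabla^kg,\qquad L(\delta)=\sup_{(h,F)\in\mathcal P}\ \inf_{(g,G)}\operatorname{lip}\nabla G,$$

where the infima range over the $\delta$-approximations of $(h,F)$.

We say that $G$ *$\delta$-tracks* a $C^1$ mapping $F$ if, for all $x\in\mathbb B(0,4)$, $A\in DG(x)$, and $y\in\mathbb R^m$, there is $x'$ with

$$\|x'-x\|\le\delta\quad\text{and}\quad\|A^\top y-\nabla F(x')^\top y\|\le2\delta\|y\|.\tag{2.1}$$

The point $x'$ may depend on $y$.

**2.2 Proposition** (necessary conditions). *Let $\delta\le1/2$, and let $(g,G)$ be a $\delta$-approximation of $(h,F)\in\mathcal P$.*

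*(a) If $\|z\|\le1$ and $v\in\partial g(z)$, there is $(z',v')\in\operatorname{gph}\partial h$ with $\|z'-z\|\le\delta$ and $\|v'-v\|\le2\delta$.*

*(b) If $F$ is $C^1$ with $\|F\|\le1$ and $\|\nabla F\|\le1$ everywhere, then $G$ $\delta$-tracks $F$.*

**Proof.** For $\|z\|\le1$ and nonzero $v\in\partial g(z)$, convexity gives $\|v\|\le g(z+v/\|v\|)-g(z)\le1+2\delta\le2$.

In (a), the point $(0,0,z,G(0)-z,v,0)$ therefore lies in $\operatorname{gph}S_{g,G}\cap\mathbb B(0,\rho)$. Take a point of $\operatorname{gph}S_{h,F}$ within distance $\delta$. Its third part is $z'$, and the sum of its second and fifth parts is $v'$.

In (b), take $\bar v\in\partial g(0)$. Suppose first that $\|y\|\le1$ and $\|A^\top y\|\le4$. Then $(x,y,0,G(x),\bar v-y,A^\top y)$ lies in the same truncated graph. Hence there are $x',y'$ within $\delta$ of $x,y$ such that $\|A^\top y-\nabla F(x')^\top y'\|\le\delta$. This gives

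$$\|A^\top y-\nabla F(x')^\top y\|\le2\delta,$$

and in particular $\|A^\top y\|\le2$. If a unit vector $y$ had $\|A^\top y\|>4$, scaling it down until $\|A^\top y\|=4$ would give a contradiction. Thus (2.1) holds for all unit vectors, and for all $y$ by homogeneity. ∎

Let $d(F,G)$ be the Hausdorff distance between the compact sets $\Gamma(F)$ and $\Gamma(G)$, where

$$\Gamma(F)=\{(x,F(x),A)\mid \|x\|\le\rho,\ A\in DF(x)\}.$$

**2.3 Proposition** (sufficient conditions). *Let $(h,F)\in\mathcal P$.*

*(a) If $|g-h|\le\delta$ and the Hausdorff distance between $\operatorname{gph}\partial g$ and $\operatorname{gph}\partial h$ is at most $\delta$, then $(g,F)$ is a two-sided $\delta$-approximation.*

*(b) If $d(F,G)\le\delta/(\rho+m)$, then $(h,G)$ is a two-sided $\delta$-approximation.*

**Proof.** Start from a point $(x,y,z,u,v,w)$ in either truncated graph. In (a), replace $(z,v+y)$ by a nearest point of the other subgradient graph and update $u$. In (b), replace $x$, the function value, and the matrix by a nearest triple in the other set $\Gamma$. This moves the point by at most $\rho\,d(F,G)$. Moreover, $\|G-F\|\le(1+\sqrt m)\,d(F,G)$ on $\mathbb B(0,\rho)$. ∎

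## 3 Smoothing the Outer Function

A function of one variable can be smoothed across an interval of length $\delta$. In two variables, the graph of $\partial h$ also constrains features of width $\delta^{3/2}$.

**3.1 Theorem** (sharp rates for the outer function). *For every $k\ge1$, as $\delta\to0$,*

$$H_k(\delta)=\begin{cases}\Theta(\delta^{-k})&\text{if }m=1,\\ \Theta(\delta^{-(3k-1)/2})&\text{if }m\ge2.\end{cases}$$

*The upper bounds are attained by two-sided approximations that do not depend on $k$.*

**Proof.** *The case $m=1$.* Let $g$ be the mollification of $h$ at radius $\delta$. Then $|g-h|\le\delta$ and $\operatorname{lip}\nabla^kg=O(\delta^{-k})$. By monotonicity, $g'(z)\in\partial h([z-\delta,z+\delta])$, and every $v\in\partial h(z)$ lies between $g'(z-\delta)$ and $g'(z+\delta)$. Thus Proposition 2.3(a) applies.

Conversely, take $h(z)=|z|$. Its uniform distance on $[-t,t]$ from the polynomials of degree at most $k$ is $c_kt$ for some $c_k>0$. Taylor's theorem gives $c_kt\le\delta+t^{k+1}\operatorname{lip}\nabla^kg$. Setting $t=2\delta/c_k$ yields the lower bound.

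*Upper bound for $m\ge2$.* Let $\lambda=\delta/2\le1$, and let $e$ be the Moreau envelope of $h$ with parameter $\lambda$ [19]. Then $0\le h-e\le\lambda/2$, the gradient $\nabla e$ is $1/\lambda$-Lipschitz, and

$$\operatorname{gph}\nabla e=\{(z+\lambda v,v)\mid v\in\partial h(z)\}.$$

This graph is within Hausdorff distance $\lambda$ of $\operatorname{gph}\partial h$. Let $g$ be the mollification of $e$ at radius $\tau=\lambda^{3/2}$. Since the kernel is even,

$$0\le g-e\le\tau^2/(2\lambda)=\lambda^2/2.$$

For $p\in\mathbb R^m$, let $z$ and $z'$ minimize $g+\frac12\|\cdot-p\|^2$ and $e+\frac12\|\cdot-p\|^2$, respectively. Adding the two strong convexity inequalities gives

$$\|z-z'\|^2\le(g-e)(z')-(g-e)(z)\le\lambda^2.$$

As $p$ varies, $(z,p-z)$ and $(z',p-z')$ run through $\operatorname{gph}\nabla g$ and $\operatorname{gph}\nabla e$. Hence Proposition 2.3(a) applies. Placing $k-1$ derivatives on the kernel gives

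$$\operatorname{lip}\nabla^kg=O(\lambda^{-1}\tau^{1-k})=O(\delta^{-(3k-1)/2}).$$

*Lower bound for $m\ge2$.* Let $\lambda=400\delta$ be small, and set

$$\beta(s,t)=\tfrac12(s^2+t^2)+\tfrac1{10}\sin s\sin t,\qquad h_0(z)=\lambda^2\beta(z_1/\lambda,\,z_2/\lambda^{3/2}).$$

Both functions are convex. The function $h(z)=\inf_{z'}\{h_0(z')+\|z-z'\|\}$ is convex and 1-Lipschitz. It agrees with $h_0$ wherever $\|\nabla h_0\|\le1$, and hence on $\{|z_1|<2\lambda,\ |z_2|<\lambda/2\}$.

Let $(g,G)$ be a $\delta$-approximation of $(h,0)$ with $M=\operatorname{lip}\nabla^kg<\infty$. Put $T=\lambda^{-1/2}/4$ and

$$\tilde g(s,t)=\lambda^{-2}g(\lambda s,\lambda^{3/2}t,0,\dots,0),\qquad|s|\le\pi/2,\quad|t|\le T.$$

By Proposition 2.2(a), for each such $(s,t)$ there is $(s',t')$ with $|s'-s|\le1/400$ and $|t'-t|\le T/100$ such that each partial derivative of $\tilde g$ at $(s,t)$ is within $1/200$ of that of $\beta$ at $(s',t')$. In particular, $|\tilde g_t-t'|\le0.105$. It follows that

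$$|\tilde g_t-t|\le T/4,\qquad\big|\tilde g_s-s-\tfrac1{10}\cos s\,\sin\tilde g_t\big|\le0.02.\tag{3.1}$$

For $|p|\le T/2$, define $\Psi(s,p)=\min_{|t|\le T}\{\tilde g(s,t)-pt\}$. By the first inequality in (3.1), every minimizer is interior and satisfies $\tilde g_t=p$. The function $\Psi(\cdot,p)$ is Lipschitz. Where it is differentiable, its derivative equals $\tilde g_s$ at a minimizer. Integrating the second inequality in (3.1) therefore gives

$$|E(p)-0.2\sin p|<0.07,\qquad\text{where }E(p)=\Psi(\pi/2,p)-\Psi(-\pi/2,p).$$

Thus $(-1)^jE(p_j)>0.13$ at all points $p_j=\pi/2+j\pi$ in $[-T/2,T/2]$.

Polynomials cannot produce this many oscillations. For polynomials $P_\pm$ of degree at most $k$ and compact intervals $I_\pm$, consider

$$p\mapsto\min_{t\in I_+}\{P_+(t)-pt\}-\min_{t\in I_-}\{P_-(t)-pt\}.\tag{3.2}$$

The sets on which these functions are positive are fibers of one semialgebraic set. They therefore have a uniformly bounded number of components [7, Chap. 3]. Hence there is $N=N(k)$ such that no function (3.2) takes alternating nonzero signs at $N+1$ points.

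Choose minimizers $t_j^\pm$ for $\Psi(\pm\pi/2,p_j)$. They increase with $j$ by convexity. Group the indices into blocks $j_0,\dots,j_0+N$ that share only endpoints. For large $T$, there are at least $T/(4N)$ blocks. The associated intervals $I_\pm=[t^\pm_{j_0},t^\pm_{j_0+N}]$ have total length at most $4T$, so some block has $|I_+|+|I_-|\le16N$.

On these two intervals, $\tilde g(\pm\pi/2,\cdot)$ differs from a Taylor polynomial $P_\pm$ of degree at most $k$ by no more than

$$M\lambda^{(3k-1)/2}(16N)^{k+1}.$$

If this were at most $0.05$, then (3.2) would be within $0.1$ of $E$ at the $N+1$ points of the block and would alternate in sign. Hence $M\ge c\,\delta^{-(3k-1)/2}$ for some $c=c(k)>0$. ∎

For instance, when $m\ge2$, a Lipschitz Hessian costs a constant of order $\delta^{-5/2}$. Accuracy in function values alone costs $\delta^{-2}$, and the square-root estimate gives $\delta^{-4}$.

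## 4 Smoothing the Inner Mapping

The Jacobian of a Lipschitz mapping can oscillate at arbitrarily small scales. Nevertheless, finitely many surrogates suffice at each accuracy.

**4.1 Theorem** (uniform rate). *For every rational $\delta\in(0,1]$, there is a finite set $\mathcal G$ of polynomial mappings such that every $(h,F)\in\mathcal P$ has a two-sided $\delta$-approximation $(h,G)$ with $G\in\mathcal G$. In particular, $L(\delta)<\infty$. The set $\mathcal G$ can be computed from $n,m,\rho,\delta$ with an oracle for the halting problem.*

**Proof.** We first show that $F$ is a $d$-limit of polynomial mappings with rational coefficients. Let $\varepsilon\in(0,1)$, and let $F_\tau$ be the mollification of $F$ at radius $\tau$. By upper semicontinuity and convexity of $DF$, every $\bar x$ has a radius $r(\bar x)\in(0,\varepsilon)$ such that

$$\operatorname{dist}\big(\nabla F_\tau(x),DF(\bar x)\big)\le\varepsilon\quad\text{if }\|x-\bar x\|\le r(\bar x)\text{ and }\tau\le r(\bar x).$$

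Choose a finite $\varepsilon$-net $\{(x_j,F(x_j),A_j)\}$ in $\Gamma(F)$ such that the balls $\mathbb B(x_j,r(x_j))$ cover $\mathbb B(0,\rho)$. Take $\tau\le\min_jr(x_j)$. Choose pairwise disjoint balls

$$\mathbb B(p_j,r)\subset\mathbb B(0,\rho)\cap\mathbb B(x_j,r(x_j))$$

on which $\nabla F_\tau$ varies by at most $\varepsilon$.

Let $\chi:\mathbb R^n\to[0,1]$ be $C^\infty$, equal to one near the origin, supported in $\mathbb B(0,r)$, and such that $\|x\|\|\nabla\chi(x)\|\le\varepsilon$. A slowly varying function of $\ln\|x\|$ has these properties. Set

$$G(x)=F_\tau(x)+\sum_j\chi(x-p_j)\big(A_j-\nabla F_\tau(p_j)\big)(x-p_j).$$

With constants depending only on $m$, we have $G=F+O(\varepsilon)$. On $\mathbb B(p_j,r)$,

$$\nabla G=(1-\chi)\nabla F_\tau(p_j)+\chi A_j+O(\varepsilon),$$

which is within $O(\varepsilon)$ of the convex set $DF(x_j)$. Elsewhere $\nabla G=\nabla F_\tau$. Since also $\nabla G(p_j)=A_j$, we obtain $d(F,G)=O(\varepsilon)$. The $C^1$ Weierstrass theorem now proves the claim.

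Enumerate as $G^1,G^2,\dots$ the rational polynomial mappings whose values and Jacobians have norm at most $2+m\rho$ on $\mathbb B(0,\rho)$. The list includes every rational polynomial mapping within $d$-distance one of an admissible $F$. Put $\varepsilon=\delta/(2\rho+2m)$. The sets $\Gamma(G^i)$ lie in one compact set, so they form a totally bounded family in the Hausdorff distance. Hence there is $N$ such that

$$\text{for every }i\text{ there is }j\le N\text{ with }d(G^i,G^j)\le\varepsilon.\tag{4.1}$$

By Proposition 2.3(b), $\mathcal G=\{G^1,\dots,G^N\}$ has the required property.

Membership in the list and the inequality $d(G^i,G^j)\le\varepsilon$ are first-order statements about the real field, and so are decidable by Tarski's theorem. A halting oracle can therefore test (4.1) for $N=1,2,\dots$. ∎

**4.2 Proposition** (one decision variable). *If $n=1$ and $\delta\le1$, then $1/(4\delta)\le L(\delta)\le2m/\delta$.*

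**Proof.** Let $\tau=\delta/(2\sqrt m)$, and let $G(x)$ be the average of $F$ over $[x-\tau,x+\tau]$. Then $G'(x)=(F(x+\tau)-F(x-\tau))/(2\tau)$ is $2m/\delta$-Lipschitz. Given $y$, Lebourg's mean value theorem [4, Thm. 2.3.7] and the sum rule give a point $x'$ in this interval with

$$\langle y,G'(x)\rangle\in\sum_iy_i\operatorname{con}\partial f_i(x').$$

Every value of $F$ on the interval is within $\delta$ of $G(x)$. Thus $(h,G)$ is a $\delta$-approximation.

For the lower bound, take $f_1(x)=|x|$ and $t=4\delta$. The first component of any approximation satisfies

$$2t-4\delta\le G_1(t)+G_1(-t)-2G_1(0)\le t^2\operatorname{lip}G'.\qquad∎$$

## 5 Oscillations That Cannot Be Averaged

From now on, $n\ge2$. The next result stores a mapping $\gamma$, however rapidly it varies, in the Jacobian of a 1-Lipschitz mapping. The Jacobian of every approximation must then reproduce $\gamma$.

**5.1 Theorem** (encoding). *There are absolute constants $\delta_0,C_1>0$ and a $C_1$-Lipschitz mapping $\Phi:\mathbb R^{64\times n}\to\mathbb R^6$ with the following property. Let $\delta\in(0,\delta_0]$, and let $\gamma:\mathbb R^2\to\mathbb R^6$ be $C^\infty$ with $\|\gamma\|\le1$ and compact support in $\{x_2<0\}$. Then there is a $C^\infty$ mapping $F:\mathbb R^n\to\mathbb R^{64}$, with $\|F\|\le1$ and $\|\nabla F\|\le1$, such that whenever $G$ $\delta$-tracks $F$, $x\in\mathbb B(0,4)$, and $A\in DG(x)$,*

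$$\|\Phi(A)-\gamma(x_1',x_2')\|\le C_1\delta^{1/4}\quad\text{for some }x'\in\mathbb B(x,\delta).$$

**Proof.** All implied constants are absolute. In particular, they do not depend on $\gamma$. We identify $\mathbb C^d$ with $\mathbb R^{2d}$ and take $\delta_0\le1$.

*Step 1: Two unit vector fields.* Choose an integer $J\ge1$ with $\|\nabla\gamma\|\le2^J$. Let $\sigma=\sigma(x_2)\in[2^{-J},1]$ be $C^\infty$, with $|\sigma'|\le2$, $\sigma=2^{-J}$ for $x_2\le0$, and $\sigma=1$ for $x_2\ge1$. The local wavelength will have order $\delta\sigma$.

Let $\theta=\theta(x_2)$ satisfy $\theta'=1/(\delta\sigma)$, and put

$$b=\frac{(1,\gamma)}{\sqrt{1+\|\gamma\|^2}}\in\mathbb C\times\mathbb C^3,\qquad V=e^{\mathrm i\theta}b,\qquad\hat V=-\mathrm i\delta\sigma V.$$

Since $\gamma$ vanishes for $x_2\ge0$, we have $\sigma\nabla b=O(1)$ everywhere.

Fix a $C^\infty$ function $\zeta\ge0$, supported in $(-1,1)$, with $\sum_{k\in\mathbb Z}\zeta(t+k)^2=1$ for all $t$. Let $e_k\in\mathbb C^2$ be $(1,0)$ for even $k$ and $(0,1)$ for odd $k$. Put

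$$W_k=\zeta(k+\log_2\sigma)\,e^{\mathrm i2^kx_1/\delta}\,e_k,\qquad U=\sum_{k=0}^JW_k,\qquad\hat U=-\mathrm i\delta\sum_{k=0}^J2^{-k}W_k.$$

At each point, at most two consecutive terms are nonzero, and these satisfy $\sigma/2\le2^{-k}\le2\sigma$. Hence $\|U\|=\|V\|=1$. Differentiation gives

$$\begin{gathered}\partial_1\hat U=U,\qquad\partial_2\hat U=O(\delta),\qquad\partial_1\hat V=O(\delta),\qquad\partial_2\hat V=V+O(\delta),\\ \hat U,\hat V=O(\delta\sigma),\qquad\partial_2U,\partial_1V=O(1/\sigma),\qquad\partial_1U,\partial_2V=O\big(1/(\delta\sigma)\big).\end{gathered}\tag{5.1}$$

*Step 2: The mapping.* Write $U_1,\dots,U_4$ and $V_1,\dots,V_8$ for the real coordinates, with $U_1$ the real part of the first complex coordinate. Do the same for $\hat U$ and $\hat V$. Define the 64 functions

$$p_{ij}=\hat U_iV_j^2,\qquad q_{ij}=\hat V_jU_i^2,\qquad1\le i\le4,\quad1\le j\le8.$$

By (5.1), these functions and their gradients are $O(1)$. Moreover,

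$$\partial_1p_{ij}=U_iV_j^2+O(\delta),\quad\partial_2q_{ij}=V_jU_i^2+O(\delta),\quad\sum_jp_{ij}=\hat U_i,\quad\sum_iq_{ij}=\hat V_j.\tag{5.2}$$

Let $F=\kappa(p,q)$, where the absolute constant $\kappa>0$ is small enough that $\|F\|\le1$ and $\|\nabla F\|\le1$.

*Step 3: Multiplicativity.* Suppose that $G$ $\delta$-tracks $F$. Fix $x\in\mathbb B(0,4)$ and $A\in DG(x)$. For a formal linear combination $f=\langle y,F\rangle$ of the $p_{ij}$ and $q_{ij}$, let $A_1[f]$ and $A_2[f]$ be the first two entries of $A^\top y$. We regard $\hat U_i$ and $\hat V_j$ as the combinations in (5.2). If the coefficients of $f$ are $O(1)$, then (2.1) gives one point $x'\in\mathbb B(x,\delta)$ at which

$$A_1[f]=\partial_1f(x')+O(\delta)\quad\text{and}\quad A_2[f]=\partial_2f(x')+O(\delta).\tag{5.3}$$

In particular, these numbers are $O(1)$, while $A_1[\hat V_j]$ and $A_2[\hat U_i]$ are $O(\delta)$. Define

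$$u_i=A_1[\hat U_i],\qquad v_j=A_2[\hat V_j].$$

The vectors $u\in\mathbb R^4$ and $v\in\mathbb R^8$ are fixed linear functions of $A$.

Fix $i,j$, put $\varphi=p_{ij}-v_j^2\hat U_i$, and apply (5.3) to $f=\hat V_j+\sqrt\delta\,\varphi$. The second equation gives $V_j(x')=v_j+O(\sqrt\delta)$. The first, divided by $\sqrt\delta$, then gives

$$A_1[\varphi]=U_i(x')\big(V_j(x')^2-v_j^2\big)+O(\sqrt\delta)=O(\sqrt\delta).$$

Thus $A_1[p_{ij}]=u_iv_j^2+O(\sqrt\delta)$. In the same way, the choice $f=\hat U_i+\sqrt\delta\,(q_{ij}-u_i^2\hat V_j)$ gives $A_2[q_{ij}]=v_ju_i^2+O(\sqrt\delta)$. Summing over $j$ and over $i$, respectively, we obtain

$$(1-\|v\|^2)\,u=O(\sqrt\delta),\qquad(1-\|u\|^2)\,v=O(\sqrt\delta).\tag{5.4}$$

*Step 4: Propagation.* Suppose that $\|u\|\ge1/2$. For small $\delta_0$, (5.4) gives first $\|v\|^2=1+O(\sqrt\delta)$ and then $\|u\|^2=1+O(\sqrt\delta)$. Consequently, $\|u\|$ never equals $1/2$ on

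$$Z=\{(x,A)\mid x\in\mathbb B(0,4),\ A\in DG(x)\}.$$

The set $Z$ is compact and projects onto a ball with connected fibers, so it is connected.

At $x=(0,2,0,\dots,0)$, every $x'\in\mathbb B(x,\delta)$ has $\sigma(x_2')=1$ and

$$U_1(x')=\cos(x_1'/\delta)\ge\cos1>0.54.$$

By (5.3), $u_1>1/2$ there when $\delta_0$ is small. Hence $\|u\|>1/2$ throughout $Z$, and so $\|v\|^2=1+O(\sqrt\delta)$ throughout $Z$.

*Step 5: Decoding.* Apply (5.3) to $f=\sum_jv_j\hat V_j$. This gives $x'\in\mathbb B(x,\delta)$ with $\|v\|^2=\langle v,V(x')\rangle+O(\delta)$. Therefore

$$\|v-V(x')\|^2=1-\|v\|^2+O(\delta)=O(\sqrt\delta).$$

On the set of unit vectors $(\alpha,\xi)\in\mathbb C\times\mathbb C^3$ with $|\alpha|\ge1/\sqrt2$, the mapping $\pi(\alpha,\xi)=\xi/\alpha$ is Lipschitz. Extend it to a Lipschitz mapping on $\mathbb C^4$. Since $\pi(V)=\gamma$, the mapping $\Phi(A)=\pi(v)$ has the required property. ∎

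## 6 Noncomputable Rates

We now let $\gamma$ be a contraction of a loop. Let $K$ be a finite connected two-dimensional simplicial complex. An *edge loop* $w$ is a cyclic sequence of vertices in which consecutive vertices are equal or adjacent. Its length is $|w|$.

Let $\operatorname{area}(w)$ be the least number of triangles in a triangulated disk that has a simplicial map to $K$ whose boundary loop is freely homotopic to $w$ in the 1-skeleton. By simplicial approximation, the area is finite exactly when $w$ is contractible. The inequality $\operatorname{area}(w)\le N$ is decidable: there are finitely many disks and maps to inspect, and free homotopy in a graph is tested by cyclic reduction. Let $\Delta(\ell)$ be the largest finite area of a loop of length at most $\ell$. This is a version of the Dehn function.

We use the Novikov–Boone theorem in the following form [21, Chaps. 11–12].

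> *There are a complex $K$ as above and an algorithm that converts any program and input into an edge loop that is contractible in $K$ if and only if the program halts on that input.*

Fix this complex and realize it in the unit ball of $\mathbb R^6$. The next fact is a standard type of consequence, which we prove for completeness.

**6.1 Proposition** (growth of areas). *For every computable $\psi:\mathbb N\to\mathbb N$, one has $\Delta(\ell)>\psi(\ell)$ for all large $\ell$. The halting problem is decidable from any integer-valued upper bound on $\Delta$.*

**Proof.** We may assume that $\psi$ is nondecreasing. By the recursion theorem [20], there is a program that does the following on input $k$. It computes the loops $w_k$ and $w_{k+1}$ associated with itself on inputs $k$ and $k+1$. It then halts exactly when

$$\operatorname{area}(w_k)>k+\psi(|w_{k+1}|).$$

If it failed to halt, $w_k$ would have finite area and be contractible, which is a contradiction. Thus it always halts, each $w_k$ is contractible, and the inequality holds for all $k$. In particular, the lengths $|w_k|$ are unbounded.

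For $\ell\ge|w_1|$, take the first $k$ with $|w_{k+1}|>\ell$. Then $\Delta(\ell)\ge\operatorname{area}(w_k)>\psi(\ell)$. Finally, an upper bound on $\Delta$ reduces contractibility to a finite search. ∎

A continuous mapping is *piecewise affine with $N$ pieces* if there are $N$ distinct affine mappings such that it agrees at each point with one of them.

**6.2 Proposition** (area estimate). *There are constants $c,C>0$ and $C^\infty$ mappings $F_\ell:\mathbb R^n\to\mathbb R^{64}$, $\ell\ge1$, with $\|F_\ell\|\le1$ and $\|\nabla F_\ell\|\le1$, such that the following holds whenever $G$ $(c/\ell)$-tracks $F_\ell$.*

*(a) If $G$ is $C^1$ and $\nabla G$ is $M$-Lipschitz on $\mathbb B(0,4)$, then $\Delta(\ell)\le C(M+\ell)^2$.*

*(b) If $G$ is piecewise affine with $N$ pieces, then $\Delta(\ell)\le C(N^2+\ell)^2$.*

**Proof.** Choose $r>0$ such that every subset of $K$ with diameter at most $6r$ lies in the open star of a vertex. Let $Q=[-1,1]\times[-3,-1]$, and let $w$ be a loop with $|w|\le\ell$ and area $\Delta(\ell)$.

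Traverse $w$ along $\partial Q$ with speed $O(\ell)$. Extend this map constantly along rays from the center of $Q$, outside the concentric square of half the size. Since $w$ is contractible, it extends continuously inside that square. We obtain $\gamma_0:\mathbb R^2\to K$ with

$$\|\gamma_0(x)-\gamma_0(x')\|\le C_0\ell\,\|x-x'\|\qquad(x\in\partial Q,\ x'\in\mathbb R^2),$$

where $C_0$ is independent of $\ell$. Cutting off and mollifying gives a mapping $\gamma$, admissible in Theorem 5.1, with $\|\gamma-\gamma_0\|\le r/4$ within distance $1/2$ of $Q$.

Choose $c\le\min\{\delta_0,1/2\}$ with $C_1c^{1/4}\le r/4$ and $C_0c\le r/2$. Let $F_\ell$ be the mapping that the theorem provides for $\delta=c/\ell$. Identify $Q$ with a slice $Q\times\{t\}\subset\mathbb B(0,4)$, where $t\in\mathbb R^{n-2}$ and $\|t\|\le1$. For $x\in Q$ and $A\in DG(x)$, we then have

$$\operatorname{dist}(\Phi(A),K)\le r,\qquad\text{and}\qquad\|\Phi(A)-\gamma_0(x)\|\le r\ \text{ if }x\in\partial Q.\tag{6.1}$$

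Suppose that a triangulation of $Q$ carries points $a(x)\in\mathbb R^6$ at its vertices such that:

1. $\operatorname{dist}(a(x),K)\le r$ at every vertex;
2. $\|a(x)-a(x')\|\le r$ for adjacent vertices;
3. $\|a(x)-\gamma_0(x')\|\le3r$ whenever $x'$ lies on a boundary edge with endpoint $x$.

We claim that it has at least $\Delta(\ell)$ triangles. Send each vertex $x$ to a vertex of $K$ whose open star contains $K\cap\mathbb B(a(x),3r)$. By 1 and 2, the three stars assigned to a triangle have a common point, so this map is simplicial. By 3, its restriction to the boundary is a simplicial approximation of $\gamma_0|_{\partial Q}$. It is therefore homotopic to $w$ within the 1-skeleton, which proves the claim.

For (a), take a grid triangulation with edges of length at most $r/(C_1M+C_0\ell)$, and set $a(x)=\Phi(\nabla G(x))$. Conditions 1–3 follow from (6.1) and the Lipschitz bounds. There are $O((M+\ell)^2)$ triangles.

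For (b), choose, for each pair of affine pieces that agree somewhere, a hyperplane containing their coincidence set. By continuity, $G$ is affine on each open cell of this arrangement. Choose $t$ so that the slice lies in none of the hyperplanes. Their traces, together with $O(\ell)$ grid lines, cut $Q$ into convex polygons of diameter at most $r/(C_0\ell)$. The Jacobian of $G$ is constant in the interior of each polygon. The barycentric subdivision of this polygonal complex has $O((N^2+\ell)^2)$ triangles.

Attach to the barycenter of each vertex, edge, and polygon the Jacobian of a polygon containing it. Interpolate linearly to obtain a continuous matrix field $A(x)$. Each triangle of the subdivision contains one vertex $x^0$ of the polygonal complex, and its three matrices lie in $DG(x^0)$. By convexity, $A(x)\in DG(x^0)$ throughout the triangle. By (2.1), $\|A(x)\|\le2$.

Subdivide all triangles uniformly into a constant number of smaller ones, so that $a(x)=\Phi(A(x))$ satisfies 2. Condition 1 follows from (6.1) at $x^0$. For a boundary edge, the corresponding $x^0$ lies on $\partial Q$ within distance $r/(C_0\ell)$ of all its points, so (6.1) also gives 3. ∎

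**6.3 Theorem** (noncomputable rates for the inner mapping). *Let $n\ge2$ and $m\ge64$. There is a $C^1$ mapping $F:\mathbb R^n\to\mathbb R^m$, with $\|F\|\le1$ and $\|\nabla F\|\le1$, that has the following property. For every computable $\psi:\mathbb N\to\mathbb N$ and all sufficiently small $\delta$, if $h$ is convex and 1-Lipschitz and $(g,G)$ is a $\delta$-approximation of $(h,F)$, then:*

*(a) $\operatorname{lip}\nabla G>\psi(\lceil1/\delta\rceil)$;*

*(b) if $G$ is piecewise affine, it has more than $\psi(\lceil1/\delta\rceil)$ pieces;*

*(c) if $G$ is polynomial, its degree exceeds $\psi(\lceil1/\delta\rceil)$.*

*Moreover, the halting problem is decidable from any integer-valued upper bound on $\nu\mapsto L(1/\nu)$.*

**Proof.** Additional components can be set to zero and ignored in (2.1), so assume $m=64$. Let $r_\ell=2^{-\ell}/24$ and $a_\ell=(2^{-\ell},0,\dots,0)$. The balls $\mathbb B(a_\ell,6r_\ell)$ are disjoint and lie in the unit ball. Take a $C^\infty$ function $\chi:\mathbb R^n\to[0,1]$, equal to one on $\mathbb B(0,5)$ and supported in $\mathbb B(0,6)$, with $\|\nabla\chi\|\le2$. Set

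$$F(x)=\sum_{\ell\ge1}r_\ell^2\,(\chi F_\ell)\Big(\frac{x-a_\ell}{r_\ell}\Big).$$

The $\ell$th term has norm at most $r_\ell^2$, and its Jacobian has norm at most $3r_\ell$. Thus the series converges in $C^1$, and $F$ satisfies the stated bounds.

By Proposition 2.2(b), $G$ $\delta$-tracks $F$. If $\delta\le cr_\ell/\ell$, it follows that

$$G_\ell(x)=r_\ell^{-2}\,G(a_\ell+r_\ell x)$$

$(c/\ell)$-tracks $F_\ell$. This rescaling increases neither the Lipschitz constant of the Jacobian nor the number of pieces.

Take the largest such $\ell$. As $\delta\to0$, we have $\ell\to\infty$, and eventually $\lceil1/\delta\rceil\le4^\ell$. We may assume that $\psi$ is nondecreasing and that $C$ is an integer. If (a) or (b) fails, Proposition 6.2 gives

$$\Delta(\ell)\le C\big(\psi(4^\ell)^2+\ell\big)^2,$$

which contradicts Proposition 6.1 for large $\ell$.

For (c), recall Kellogg's inequality [12]: a polynomial of degree $D$ that is bounded by one on the unit ball has gradient norm at most $D^2$ there. Since $\|G\|\le2$ on $\mathbb B(0,\rho)$, two applications give $\operatorname{lip}\nabla G=O(D^4)$. Hence (c) follows from (a), applied to a constant multiple of $\psi^4$.

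Finally, let $\psi$ be any integer-valued function with $L(1/\nu)\le\psi(\nu)$ for all $\nu$. Taking $\delta=4^{-\ell}$, the same rescaling gives $\Delta(\ell)\le C(\psi(4^\ell)+1+\ell)^2$ for all large $\ell$. The last assertion now follows from Proposition 6.1. ∎

Together, Theorems 4.1 and 6.3 show that a halting oracle is both sufficient and necessary for bounding $L$ when $n\ge2$ and $m\ge64$.

**6.4 Example** (neural-network surrogates). *For the mapping in Theorem 6.3, the number of units in any ReLU network $G$ that forms part of a $\delta$-approximation grows faster than every computable function of $1/\delta$, regardless of depth and weights.*

**Detail.** A network with $s$ ReLU units is piecewise affine with at most $2^s$ pieces. Apply Theorem 6.3(b) to $2^\psi$. ∎

## References

1. H. Attouch and R. J-B Wets. Quantitative stability of variational systems: I. The epigraphical distance. *Trans. Amer. Math. Soc.* 328:695–729, 1991.
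2. J. V. Burke, T. Hoheisel, and C. Kanzow. Gradient consistency for integral-convolution smoothing functions. *Set-Valued Var. Anal.* 21:359–376, 2013.
3. X. Chen. Smoothing methods for nonsmooth, nonconvex minimization. *Math. Program.* 134:71–99, 2012.
4. F. H. Clarke. *Optimization and Nonsmooth Analysis.* Wiley, 1983.
5. M.-O. Czarnecki and L. Rifford. Approximation and regularization of Lipschitz functions: Convergence of the gradients. *Trans. Amer. Math. Soc.* 358:4467–4520, 2006.
6. W. de Oliveira and J. O. Royset. Composite optimization using local models and global approximations. arXiv:2602.11594, 2026.
7. L. van den Dries. *Tame Topology and O-minimal Structures.* Cambridge University Press, 1998.
8. D. Drusvyatskiy and C. Paquette. Efficiency of minimizing compositions of convex functions and smooth maps. *Math. Program.* 178:503–558, 2019.
9. Y. M. Ermoliev, V. I. Norkin, and R. J-B Wets. The minimization of semicontinuous functions: Mollifier subgradients. *SIAM J. Control Optim.* 33:149–167, 1995.
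10. M. I. Jordan, G. Kornowski, T. Lin, O. Shamir, and M. Zampetakis. Deterministic nonsmooth nonconvex optimization. arXiv:2302.08300, 2023.
11. J.-P. Kahane and W. Żelazko. A characterization of maximal ideals in commutative Banach algebras. *Studia Math.* 29:339–343, 1968.
12. O. D. Kellogg. On bounded polynomials in several variables. *Math. Z.* 27:55–64, 1928.
13. G. Kornowski. The exponential price of determinism in nonsmooth nonconvex optimization. arXiv:2609.23837, 2026.
14. G. Kornowski and O. Shamir. Oracle complexity in nonsmooth nonconvex optimization. arXiv:2104.06763, 2021.
15. J.-M. Lasry and P.-L. Lions. A remark on regularization in Hilbert spaces. *Israel J. Math.* 55:257–266, 1986.
16. T. Le. Graphical stability of set-valued integrals under measure perturbations. arXiv:2607.19035, 2026.
17. A. Nabutovsky. Non-recursive functions, knots "with thick ropes," and self-clenching "thick" hyperspheres. *Comm. Pure Appl. Math.* 48:381–428, 1995.
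18. J. Nash. $C^1$ isometric imbeddings. *Ann. of Math.* 60:383–396, 1954.
19. R. T. Rockafellar and R. J-B Wets. *Variational Analysis.* Springer, 1998.
20. H. Rogers. *Theory of Recursive Functions and Effective Computability.* McGraw-Hill, 1967.
21. J. J. Rotman. *An Introduction to the Theory of Groups*, 4th edition. Springer, 1995.
22. J. O. Royset. Consistent approximations in composite optimization. *Math. Program.* 201:339–372, 2023. Numbering follows the arXiv version.
23. T. Samakhoana and B. Grimmer. The optimal smoothings of sublinear functions and convex cones. arXiv:2508.06681, 2025.
24. S. Schechtman. The gradient's limit of a definable family of functions admits a variational stratification. arXiv:2402.08272, 2024.
25. B. Sendov. *Hausdorff Approximations.* Kluwer, 1990.
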